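# Tolerant Testing of ±1-Weight Halfspaces and Every Other Symmetric Class of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for any fixed accuracy, how many queries are needed to estimate the distance from a Boolean function to a class of halfspaces closed under permuting and negating variables. The answer is $\Theta(K/\log K)$, up to an arbitrarily small change in the accuracy, where $K$ is a geometric parameter of the class that we call its *resolution*. The lower bound holds for adaptive algorithms, and the upper bound is nonadaptive. For ±1-weight halfspaces, distinguishing $\epsilon_1$-close from $\epsilon_2$-far takes $\Theta(n/\log n)$ queries for all constants $0<\epsilon_1<\epsilon_2<1/2$, although $\mathrm{polylog}(n)$ queries are known to suffice when $\epsilon_1=0$. We also show that a symmetric class of halfspaces has a constant-query tester in the ordinary sense exactly when its resolution is bounded.

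## 1 Introduction

A halfspace is a function $h:\{-1,1\}^n\to\{-1,1\}$ of the form $h(x)=\mathrm{sgn}(w\cdot x-\theta)$. Matulef, O'Donnell, Rubinfeld and Servedio showed that halfspaces can be tested with a number of queries independent of $n$ [15], and then that a natural subclass cannot [16]. For *±1-weight halfspaces*, where $w\in\{-1,1\}^n$ and $\theta=0$, they proved nonadaptive bounds of $\Omega(\log n)$ and $O(\sqrt n)$. Ron and Servedio [19] raised the nonadaptive lower bound to $n^{\Omega(1)}$ and gave an adaptive tester with $\mathrm{poly}(\log n,1/\epsilon)$ queries. Goldreich [12] asked what happens for other fixed sets of weights.

These results raise a general question: which restrictions on the weights make halfspaces harder to test, and by how much? We answer it for *tolerant* testing [18]. An $(\epsilon_1,\epsilon_2)$-tester for a class $\mathcal C$ must, with probability $2/3$, accept if $\mathrm{dist}(f,\mathcal C)\le\epsilon_1$ and reject if $\mathrm{dist}(f,\mathcal C)>\epsilon_2$. Ordinary testing is the case $\epsilon_1=0$. To our knowledge, the best bounds for adaptive tolerant testing of ±1-weight halfspaces were $\Omega(\log n)$, inherited from [19], and $O(n)$, by agnostic learning.

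Call a nonempty class *symmetric* if it is closed under signed permutations of the variables. Call a vector $u$ *$\tau$-regular* if $\|u\|_2=1$ and $\|u\|_\infty\le\tau$.

**Definition 1.** Two halfspaces are *$K$-twins* if, for some partition $[n]=H\cup T$, they can be written as
$$h(x)=\mathrm{sgn}(a\cdot x_H+u\cdot x_T-\theta),\qquad h'(x)=\mathrm{sgn}(a\cdot x_H+u'\cdot x_T-\theta),\tag{1}$$
where $u$ and $u'$ are $K^{-1/2}$-regular. The *resolution* $K_{\mathcal C}(\epsilon)$ is the largest integer $K\ge2$ such that some member of $\mathcal C$ has a $K$-twin at distance more than $\epsilon$ from $\mathcal C$. If there is no such integer, the resolution is $2$.

Informally, the class constrains weights of relative size below $1/\sqrt K$ only through the sum of their squares. For $n\ge2$ we always have $K_{\mathcal C}(\epsilon)\le n$. We prove three main results.

1. **A tight bound for every class.** Let $Q_{\mathcal C}(\epsilon)$ be the number of queries needed to output an interval of length $\epsilon$ that contains $\mathrm{dist}(f,\mathcal C)$ with probability $2/3$. For every symmetric class of halfspaces and all $0<\delta<\epsilon$,
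$$\left\lfloor c_\delta\frac{K_{\mathcal C}(\epsilon+\delta)}{\ln K_{\mathcal C}(\epsilon+\delta)}\right\rfloor\le Q_{\mathcal C}(\epsilon)\le C_\delta\frac{K_{\mathcal C}(\epsilon-\delta)}{\ln K_{\mathcal C}(\epsilon-\delta)},\tag{2}$$
where $c_\delta,C_\delta>0$ depend only on $\delta$. The upper bound is nonadaptive.

2. **±1-weight halfspaces.** For all constants $0<\epsilon_1<\epsilon_2<1/2$, the complexity of $(\epsilon_1,\epsilon_2)$-testing this class is $\Theta(n/\log n)$. Even telling distance $0.001$ from distance $0.499$ costs nearly as much as learning. The same bound holds for weights from any fixed finite set that is closed under negation and has a nonzero element. For halfspaces on $k\ll n$ unknown variables the complexity is $\Theta(k/\log k)$.

3. **Constant-query testability.** A symmetric class of halfspaces has ordinary testers with query complexity independent of $n$ if and only if its resolution is bounded for each $\epsilon$. In that case the distance to the class can also be estimated with constantly many queries. This is an analogue of the theorem of Fischer and Newman [11] for dense graphs.

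Our results concern query complexity. The constant $C_\delta$ is very large, and we do not bound running time.

**Related work.** Fischer and Fortnow [10] separated tolerant from ordinary testing using properties built from codes and PCPs. For unateness and juntas there are polynomial separations [14], and larger ones for nonadaptive algorithms or vanishing gaps [17, 7]. Our second result, together with [19], separates polylogarithmic from nearly linear complexity for a natural class, for adaptive algorithms, and at every constant gap.

The closest algorithmic work is by De, Mossel and Neeman [8]. They show that in Gaussian space, rotation-invariant classes of smooth low-dimensional functions have dimension-free tolerant testers. On the cube there are fewer symmetries, and the resolution measures the resulting cost. Chen, De and Servedio [6] test sparsity of a weight vector under the promise of a noisy linear model. We make no promise about $f$.

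**Techniques.** For the lower bound we add a little Gaussian noise inside the sign. Then $q$ adaptive queries reveal no more about any one weight than $q$ noisy observations of it; a similar principle appears in adaptive sensing [1]. We perturb the weight distributions of two twins slightly so that their Fourier transforms agree on a long interval. This is a form of the moment matching used for nonsmooth functionals and in distribution testing [3, 21, 4], where the rate $n/\log n$ is familiar from Valiant and Valiant [21].

For the upper bound we show that the correlations of $f$ with halfspaces are governed by an $n\times d$ matrix $V$ with $d$ constant. Its columns are the degree-1 Fourier coefficients of random restrictions of $f$. This adapts the gradient sampling of [8]. We then need the multiset of rows of $V$, down to length about $1/\sqrt K$. We hash the variables into only $O(K/\log K)$ buckets, as in CountSketch [5]. There are too few buckets to isolate the rows, so we recover their statistics from the logarithm of an empirical characteristic function, as in the norm estimator of [13]. Finally, we show that these statistics determine the correlations of $f$ with halfspaces, up to signed permutations and passing to a twin.

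## 2 Notation and Preliminaries

We write $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$, and set $\mathrm{sgn}(0)=1$. "$\epsilon$-close" means distance at most $\epsilon$, and "$\epsilon$-far" means distance more than $\epsilon$. The Euclidean norm is $|\cdot|$, and the operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The imaginary unit is $\mathbf i$. Constants in $O(\cdot)$ depend only on the subscripts shown.

**Fourier analysis.** We identify a Boolean function with its multilinear extension $f(y)=\sum_S\hat f(S)y_S$ on $\mathbb C^n$, where $y_S=\prod_{i\in S}y_i$. Its *Chow vector* is $(\hat f(\{i\}))_{i\in[n]}$, which has norm at most $1$. Let $B(R)$ be the complex Euclidean ball of radius $R$. Parseval and Cauchy–Schwarz give $|f(y)|\le e^{|y|^2/2}$. By Cauchy's estimate, $f$ is therefore $O_R(1)$-Lipschitz on $B(R)$.

**Probability bounds.** We use the Berry–Esseen theorem in the following form.

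**Theorem 1.** *If $u$ is $\tau$-regular, the c.d.f. of $u\cdot x$ is within $\tau$ of the standard Gaussian c.d.f. In particular, $\Pr[|u\cdot x+c|\le s]\le s+2\tau$ for all $c$ and all $s\ge0$.*

**Lemma 1.** *Let $h$ be as in (1), with $u$ being $\tau$-regular. Let $e$ be a random variable, possibly depending on $x$, with $\mathbf E e^2\le v$. Adding $e$ inside the sign changes $h(x)$ with probability at most $2v^{1/3}+2\tau$.*

*Proof.* A change requires that $|e|>v^{1/3}$, or that the argument of the sign has magnitude at most $v^{1/3}$. Apply Markov's inequality and Theorem 1. □

**Theorem 2 ([9]).** *For positive definite $\Sigma,\Sigma'$,*
$$d_{TV}(N(0,\Sigma),N(0,\Sigma'))\le\tfrac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F.$$

We also use the Efron–Stein inequality: a function $Z$ of independent variables satisfies $\mathrm{Var}\,Z\le\sum_j\mathbf E\,\mathrm{Var}_jZ$, where $\mathrm{Var}_j$ is the variance over the $j$th variable alone.

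Finally, let $\Delta$ be a signed measure on $\mathbb R$ whose moments of orders $0,\dots,3$ vanish, and let $G$ be a Schwartz function. Taylor's formula gives
$$(\Delta*G)(s)=\frac16\int\!\!\int_0^1x^4(1-z)^3G^{(4)}(s-zx)\,dz\,d\Delta(x),\qquad\|\Delta*G\|_1\le\|G^{(4)}\|_1\int x^4\,d|\Delta|.\tag{3}$$

## 3 An $\Omega(K/\log K)$ Lower Bound for Tolerant Testing

In this section $\mathcal C$ is a symmetric class of halfspaces and $K=K_{\mathcal C}(\epsilon)$. Our main lower bound is the following.

**Theorem 3.** *For every $\delta>0$ there is $c_\delta>0$ such that, if $\epsilon>2\delta$, every adaptive $(\delta,\epsilon-\delta)$-tester for $\mathcal C$ makes at least $\lfloor c_\delta K/\ln K\rfloor$ queries.*

The same tools extend the lower bounds for majorities in [16, 2, 19] to all symmetric classes.

**Theorem 4.** *Every nonadaptive $(0,\epsilon)$-tester for $\mathcal C$ makes at least $\lfloor cK^{1/6}\rfloor$ queries, for an absolute constant $c>0$. Hence every adaptive one makes at least $\frac16\log_2K-O(1)$ queries.*

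We may assume that $K$ is large. Fix twins as in (1), with $h\in\mathcal C$ and $h'$ being $\epsilon$-far from $\mathcal C$. Put $\tau=K^{-1/2}$ and $t=|T|$, so that $t\tau^2\ge1$. For $w\in\mathbb R^T$ and $\sigma>0$, define the random function
$$F_{w,\sigma}(x)=\mathrm{sgn}(a\cdot x_H+w\cdot x_T+\sigma Z_x-\theta),$$
where the $Z_x$ are independent standard Gaussians, one for each point of the cube.

Let $\mu$ be the law of $\pm u_i$, for a uniform $i\in T$ and a uniform sign. Define $\mu'$ from $u'$ in the same way. Both are symmetric with variance $1/t$. Thus $\Delta=\mu-\mu'$ has vanishing moments of orders $0,\dots,3$, and $\int x^4d|\Delta|\le2\tau^2/t$.

Fix a real, even Schwartz function $\kappa$ whose Fourier transform $\hat\kappa(\xi)=\int\kappa(s)e^{\mathbf i\xi s}ds$ equals $1$ on $[-1,1]$. Let $\beta\in(0,1)$ be a small constant depending on $\delta$, and set
$$\ell=\tau/\beta,\qquad\kappa_\ell(s)=\kappa(s/\ell)/\ell,\qquad g=\Delta*\kappa_\ell.$$
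Since $\int g=0$, the positive and negative parts $g_+,g_-$ have the same integral $p$. Define probability measures
$$\nu=\frac{\mu+g_-}{1+p},\qquad\nu'=\frac{\mu'+g_+}{1+p}.$$
The distribution $D_{YES}$ is that of $F_{w,\beta}$ with $w\sim\nu^{\otimes T}$. The distribution $D_{NO}$ uses $\nu'$ instead. We need two facts about them.

**Lemma 2.** *If $\beta$ is small enough and $K$ is large enough in terms of $\delta$, then with probability $0.99$ a draw from $D_{YES}$ is $\delta$-close to $\mathcal C$, and with probability $0.99$ a draw from $D_{NO}$ is $(\epsilon-\delta)$-far from $\mathcal C$.*

**Lemma 3.** *For a deterministic adaptive algorithm making $q\le\beta^4K/(8\ln K)$ queries, the distributions of its answers under $D_{YES}$ and $D_{NO}$ have total variation distance $O(1/K)$.*

Theorem 3 follows from these lemmas by Yao's principle.

### 3.1 Proof of Lemma 2

By (3), and because $\tau\le\ell$,
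$$p=O\Big(\frac{\tau^2}{t\ell^4}\Big)=O(\beta^4),\qquad\int s^2|g(s)|\,ds\le\frac{2\tau^2}t\int(|s|+\tau)^2|\kappa_\ell^{(4)}(s)|\,ds=O(\beta^2/t).$$
Draw $X\sim\mu^{\otimes T}$. Obtain $w\sim\nu^{\otimes T}$ by replacing each coordinate, with probability $p/(1+p)$, by an independent draw from $g_-/p$. Then
$$\mathbf E|w-X|^2\le2p+2t\int s^2g_-(s)\,ds=O(\beta^2).$$

Next we compare $X$ with $u$. Let $N(s)=\#\{i:u_i^2>s\}\le1/s$, and define $N_X(s)$ likewise from $X$. The variable $N_X(s)$ is binomial with mean $N(s)$. Let $\pi$ be a signed permutation of $T$ that gives $u$ the signs of $X$ and the same ordering of magnitudes. Then
$$|X-\pi u|^2\le\sum_i|X_i^2-(\pi u)_i^2|=\int_0^{\tau^2}|N_X(s)-N(s)|\,ds.$$
The expectation of the right side is at most $\int_0^{\tau^2}s^{-1/2}ds=2\tau$.

Let $h_\pi\in\mathcal C$ be $h$ with $u$ replaced by $\pi u$. Condition on $X$ and $w$, and apply Lemma 1 with $e=(w-\pi u)\cdot x_T+\beta Z_x$. Averaging and using concavity,
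$$\mathbf E\,\mathrm{dist}(F_{w,\beta},h_\pi)=O\big((\beta^2+\tau)^{1/3}\big)\le\delta/100.$$
Markov's inequality proves the first claim. In the same way, with probability $0.99$ a draw from $D_{NO}$ is $\delta$-close to a signed permutation of $h'$. Every such permutation is $\epsilon$-far from $\mathcal C$. □

### 3.2 Proof of Lemma 3

Write $\gamma_s$ for the density of $N(0,s^2)$. The next lemma deals with adaptivity.

**Lemma 4.** *Let $w\sim\bigotimes_i\nu_i$ and $w'\sim\bigotimes_i\nu_i'$. The answers received by a deterministic adaptive $q$-query algorithm on $F_{w,\sigma}$ and on $F_{w',\sigma}$ have total variation distance at most*
$$\sum_{i\in T}d_{TV}\big(\nu_i*\gamma_{\sigma/\sqrt q},\ \nu_i'*\gamma_{\sigma/\sqrt q}\big).$$

*Proof.* We may assume that no query is repeated. By a hybrid argument, it suffices to change the law of one weight $w_i$ while all other weights are fixed.

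Given $w_i$, let $\xi_1,\dots,\xi_q$ be independent samples from $N(w_i,\sigma^2)$. Answer the $k$th query $x$ with
$$\mathrm{sgn}\Big(a\cdot x_H+\sum_{j\ne i}w_jx_j+x_i\xi_k-\theta\Big).$$
The bit $x_i$ is determined by earlier answers, so $x_i(\xi_k-w_i)$ is a fresh $N(0,\sigma^2)$ variable. The simulation is therefore exact, and the answers are a function of $(\xi_k)_k$. The sample mean is a sufficient statistic for $w_i$, and its law is $\nu_i*\gamma_{\sigma/\sqrt q}$ or $\nu_i'*\gamma_{\sigma/\sqrt q}$. □

By construction, $\nu-\nu'=(\Delta-\Delta*\kappa_\ell)/(1+p)$. Let $\gamma=\gamma_{\beta/\sqrt q}$ and $G=\gamma-\kappa_\ell*\gamma$. By Lemma 4 and (3), the distance in Lemma 3 is at most
$$t\|\Delta*G\|_1\le2\tau^2\|G^{(4)}\|_1.$$
Rescaling by $\ell$ gives $\|G^{(4)}\|_1=\ell^{-4}\|G_0\|_1$, where
$$\hat G_0(\xi)=\xi^4e^{-D\xi^2/2}(1-\hat\kappa(\xi)),\qquad D=\frac{\beta^2}{q\ell^2}=\frac{\beta^4K}q\ge8\ln K.$$
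This transform vanishes on $[-1,1]$. By Cauchy–Schwarz with weight $1+s^2$, and Plancherel,
$$\|G_0\|_1=O(\|\hat G_0\|_2+\|\hat G_0'\|_2)=O(e^{-D/4})=O(K^{-2}).$$
Since $\tau^2\ell^{-4}=\beta^4K$, the lemma follows. □

### 3.3 Proof of Theorem 4

Fix distinct queries $x^1,\dots,x^q$. Let $w$ be a uniformly random signed permutation of $u$, and answer with $\mathrm{sgn}(a\cdot x_H+w\cdot x_T-\theta)$, a member of $\mathcal C$. We move in three steps to a distribution of answers that does not depend on $u$. In the first two steps we condition on the underlying permutation $\pi$, so the weights $w_i=\pm u_{\pi(i)}$ are independent.

First, answer with $F_{w,\sigma}$ instead, where $\sigma=1/(100q)$. By Theorem 1 applied to the signs of $w$, some answer changes with probability at most $1/100+2q\tau$.

Second, replace each $w_i$ by an independent $N(0,u_{\pi(i)}^2)$ variable. By Lemma 4 and (3), this costs $O(\sum_iu_i^4q^2/\sigma^4)=O(q^6/K)$ in total variation.

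The answers are now a fixed function of a draw from $N(0,\Sigma_\pi+\sigma^2I)$, where $(\Sigma_\pi)_{jk}=\sum_{i\in T}u_{\pi(i)}^2x_i^jx_i^k$. The mean $\Sigma=\mathbf E_\pi\Sigma_\pi$ does not depend on $u$. By the variance formula for a linear permutation statistic, each entry of $\Sigma_\pi$ has variance at most $\frac t{t-1}\sum_iu_i^4\le2/K$. The third step replaces $\Sigma_\pi$ by $\Sigma$. By Theorem 2, this costs $O(\sigma^{-2}\mathbf E\|\Sigma_\pi-\Sigma\|_F)=O(q^3/\sqrt K)$.

Starting from $u'$ leads to the same distribution. So when $q\le cK^{1/6}$, the answers for random signed permutations of the tails of $h$ and $h'$ are within total variation distance $1/10$. This proves the nonadaptive bound. An adaptive $q$-query tester can be simulated with $2^q$ nonadaptive queries. □

## 4 An $O(K/\log K)$-Query Algorithm for Estimating Distance

This section gives the algorithm **Symmetric-Distance** and proves the following theorem.

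**Theorem 5.** *Let $\mathcal C$ be a symmetric class of halfspaces, let $\epsilon,\delta>0$, and let $K=K_{\mathcal C}(\epsilon)$. For any Boolean $f$, **Symmetric-Distance** makes $O_\delta(K/\ln K)$ nonadaptive queries. It outputs an interval of length at most $\epsilon+\delta$ that contains $\mathrm{dist}(f,\mathcal C)$ with probability at least $2/3$.*

The algorithm computes a *sketch* of $f$, with parameters $R\ge1$ and $\lambda,r\in(0,1/2]$. Put $d=\lceil\lambda^{-4}\rceil$. Fix a finite family of smooth even functions $\varphi:\mathbb R^d\to[0,1]$, depending only on $\lambda$, such that:

- each $\varphi$ is supported in $\{1/2\le|v|\le2\}$;
- any $v,v'$ in the support of the same $\varphi$ satisfy $\min_\pm|v\pm v'|\le\lambda$;
- $\sum_{\rho\in2^{\mathbb Z}}\sum_\varphi\varphi(v/\rho)=1$ for all $v\ne0$.

To obtain such a family, take the radial bump of a dyadic partition of unity, split it smoothly into pieces of diameter at most $\lambda$, and symmetrize each piece.

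From now on $\rho$ ranges over the powers of two in $[r/2,2]$. For a matrix $V$ with rows $V_i\in\mathbb R^d$, define the smoothed row counts
$$N_{\varphi,\rho}(V)=\sum_i\varphi(V_i/\rho).$$

**Definition 2.** A sketch consists of a $d\times d$ matrix $\Gamma$, a function $\Lambda:\mathbb C^d\to\mathbb C$, and numbers $\tilde N_{\varphi,\rho}$. A Boolean function $f$ *fits* the sketch if there is $V\in\mathbb R^{n\times d}$ with $\|V\|_F\le1$ such that:

- **(F1)** $|f(y)-f(y')|\le16Re^{4R^2}(|V^\top(y-y')|+\lambda)$ for all $y,y'\in B(2R)$;
- **(F2)** $\|V^\top V-\Gamma\|\le\lambda^2$, and $|f(V\alpha)-\Lambda(\alpha)|\le\lambda$ whenever $|\alpha|\le R/\lambda$;
- **(F3)** $\sum_{\varphi,\rho}\rho^2|N_{\varphi,\rho}(V)-\tilde N_{\varphi,\rho}|\le\lambda^2$.

Correctness rests on the following structural theorem.

**Theorem 6.** *For every $\delta\in(0,1)$ there are $R,\lambda,c$ such that the following holds for all $K\ge2$, with $r=c/\sqrt K$. Suppose that $f$ and $f'$ fit the same sketch. Then for every halfspace $h$ there is a halfspace $h'$, equal up to a signed permutation to $h$ or to a $K$-twin of $h$, with*
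$$|\mathrm{dist}(f,h)-\mathrm{dist}(f',h')|\le\delta.$$

### 4.1 Proof of Theorem 6

We use regularized least squares twice. For a real matrix $P$, a vector $y$ and $\omega>0$, let $\alpha=(P^\top P+\omega^2I)^{-1}P^\top y$. The singular value decomposition gives
$$|\alpha|\le\frac{|y|}{2\omega},\qquad|P\alpha|\le|y|,\qquad|P^\top P\alpha-P^\top y|\le\frac{\omega|y|}2.\tag{4}$$

The first lemma aligns two functions that fit the same sketch.

**Lemma 5.** *Suppose that $f,f'$ fit the same sketch. After a signed permutation of the variables of $f'$, there are $S\subseteq[n]$ and $P,P'\in\mathbb R^{n\times d}$ with the following properties. Both matrices have Frobenius norm at most $1$, all rows of norm at most $r$, and zero rows outside $S$. Moreover,*
$$\|P^\top P-P'^\top P'\|=O(\lambda),\qquad|f(y)-f'(y')|=O_R\big(\lambda+|P^\top y-P'^\top y'|\big)\tag{5}$$
*for all $y,y'\in B(R)$ that agree outside $S$.*

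*Proof.* Let $V,V'$ witness the two fits, with row counts $N,N'$. We first match their rows. Define
$$D_{ij}=\sum_{\varphi,\rho}\frac{\varphi(V_i/\rho)\,\varphi(V'_j/\rho)}{\max(N_{\varphi,\rho},N'_{\varphi,\rho})},$$
omitting terms with denominator zero. The row and column sums of $D$ are at most $1$. So $D$ is the expectation of a random partial matching.

A row with $|V_i|\ge r$ has $\sum_{\varphi,\rho}\varphi(V_i/\rho)=1$. It is therefore unmatched with probability
$$\sum_{\varphi,\rho}\varphi(V_i/\rho)\,\frac{(N_{\varphi,\rho}-N'_{\varphi,\rho})_+}{\max(N_{\varphi,\rho},N'_{\varphi,\rho})}.$$
Each nonzero term has $|V_i|\le2\rho$. The same reasoning applies to $V'$. Hence the unmatched rows of norm at least $r$, in both matrices together, have expected total squared norm at most
$$4\sum_{\varphi,\rho}\rho^2|N_{\varphi,\rho}-N'_{\varphi,\rho}|\le8\lambda^2,$$
by (F3). Fix a matching that achieves this bound.

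Every matched pair satisfies $\min_\pm|V_i\pm V_j'|\le2\lambda|V_i|$. Apply a signed permutation to the variables of $f'$ and the rows of $V'$, which preserves the fit, so that matched pairs have the same index and $|V_i-V_i'|\le2\lambda|V_i|$.

Let $S$ be the set of unmatched indices. Obtain $P,P'$ from $V,V'$ by keeping only the rows in $S$ of norm less than $r$. The matched parts of $V$ and $V'$ differ by at most $2\lambda$ in Frobenius norm, and the discarded rows in $S$ have Frobenius norm at most $3\lambda$. By (F2), $\|V^\top V-V'^\top V'\|\le2\lambda^2$. This gives the first part of (5). For $y,y'$ as in the statement, it also gives
$$|V^\top y-V'^\top y'|\le|P^\top y-P'^\top y'|+O(R\lambda).$$

Now take $\alpha$ from (4), applied to $V$, $y$ and $\omega=\lambda$. Then $|\alpha|\le R/(2\lambda)$ and $|V\alpha|\le R$. The bound on the Gram matrices gives $|V'\alpha|\le2R$. Both $V^\top V\alpha$ and $V'^\top V'\alpha$ are within $O(R\lambda)$ of $V^\top y$. By (F1) and (F2),
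$$|f(y)-f(V\alpha)|=O_R(\lambda),\qquad|f(V\alpha)-f'(V'\alpha)|\le2\lambda,$$
$$|f'(V'\alpha)-f'(y')|=O_R\big(\lambda+|V^\top y-V'^\top y'|\big).$$
Adding these proves the second part of (5). □

We next record two facts about halfspaces. The first is the critical index argument of Servedio [20].

**Lemma 6.** *For $\delta,\eta\in(0,1)$ there is $L$ such that every halfspace either (i) is $\delta$-close to a function of at most $L$ variables, or (ii) has the form (1) with $|H|\le L$ and $u$ being $\eta$-regular.*

*Proof.* Choose an integer $D$ with $(1-\eta^2)^{D/2}\le\eta\delta/4$. Put $k=\lceil\log_2(2/\delta)\rceil$ and $L=kD$. Sort the weights by decreasing magnitude, and let $\sigma_j^2=\sum_{i\ge j}w_i^2$. If $\sigma_{L+1}=0$ then (i) holds. Otherwise, if (ii) fails, then $|w_j|>\eta\sigma_j$ for all $j\le L+1$. Hence $\sigma_{j+D}\le\delta|w_j|/4$ whenever $j+D\le L+1$.

Let $j^*=L+1-D$. The $2^k$ signed sums of $w_1,w_{1+D},\dots,w_{j^*}$ are at least $|w_{j^*}|$ apart. So $|\sum_{i\le L}w_ix_i-\theta|<|w_{j^*}|/2$ with probability at most $2^{-k}\le\delta/2$. By Chebyshev's inequality, $|\sum_{i>L}w_ix_i|\ge|w_{j^*}|/2$ with probability at most $\delta^2/4$. Thus (i) holds. □

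**Lemma 7.** *For every $\delta\in(0,1)$ there are $M\ge1$ and $\eta\in(0,1)$ such that the following hold for every $c\in\mathbb R$.*

*(a) There is $p_c:\mathbb R\to[-1,1]$, a sum of at most $M$ terms $be^{\mathbf its}$ with $|b|\le1$ and $t\in[-M,M]$, such that $\mathbf E|p_c(u\cdot x)-\mathrm{sgn}(u\cdot x+c)|\le\delta/3$ for all $\eta$-regular $u$.*

*(b) Let $F,F'$ be Boolean and let $u,u'$ be $\eta$-regular. If $|F(\mathbf itu)-F'(\mathbf itu')|\le\eta$ for all $t\in[-M,M]$, then*
$$\big|\mathbf E[F(x)\,\mathrm{sgn}(u\cdot x+c)]-\mathbf E[F'(x)\,\mathrm{sgn}(u'\cdot x+c)]\big|\le\delta.$$

*Proof.* Let $\zeta=\delta/30$. Take a $(1/\zeta)$-Lipschitz function with period $4/\zeta$ and values in $[-1,1]$ that equals $\mathrm{sgn}(s+c)$ whenever $|s|\le1/\zeta$ and $|s+c|\ge\zeta$. A Fejér mean of order depending only on $\zeta$ approximates it uniformly within $\zeta$; call it $p_c$. This fixes $M$. For $\eta\le\zeta$, Chebyshev's inequality and Theorem 1 bound the error in (a) by $\zeta+2(\zeta^2+\zeta+2\eta)\le\delta/3$.

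For (b), expanding the product shows that for real $z$ with $\|z\|_\infty\le1$,
$$\mathbf E[F(x)e^{\mathbf iz\cdot x}]=F(\mathbf i\tan z)\prod_i\cos z_i,\tag{6}$$
where $\tan$ acts coordinatewise. For $z=tu$ and $\eta\le1/M$, we have $|\tan z-z|=O_M(\eta^2)$ and $\prod_i\cos z_i=e^{-t^2/2}+O_M(\eta^2)$. By the Lipschitz bound of Section 2, (6) equals $e^{-t^2/2}F(\mathbf itu)+O_M(\eta^2)$. Using (a), the difference in (b) is at most $2\delta/3+O_M(\eta)$. Take $\eta$ small enough. □

**Proof of Theorem 6.** Take $M,\eta$ from Lemma 7, and take $L$ from Lemma 6 with parameters $\delta/3$ and $\eta$. Put $R=\sqrt L+M$. We will choose $\lambda$ small in terms of these constants. Set
$$\omega=\lambda^{1/3},\qquad\tau=\frac\eta{\sqrt K},\qquad r=\frac{\lambda\omega\tau}{2+\sqrt L}.$$
Apply Lemma 5, including its signed permutation.

*Case (i): $h$ is $\delta/3$-close to a function of $x_H$, with $|H|\le L$.* For $y=(x_H,0)$ we have $f(y)=\mathbf E[f\mid x_H]$, and likewise for $f'$. Both $|P^\top y|$ and $|P'^\top y|$ are at most $rL\le R\lambda$. By (5), the two conditional expectations differ by $O_R(\lambda)$. So $|\mathrm{dist}(f,h)-\mathrm{dist}(f',h)|\le2\delta/3+O_R(\lambda)$, and we take $h'=h$.

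*Case (ii): $h$ has the form (1), with $|H|\le L$ and $u$ being $\eta$-regular.* Let
$$T_0=\{i\in S\cap T:|u_i|\le\omega\tau/2\}.$$
The set $S\setminus T_0$ has at most $L+4/(\omega\tau)^2$ elements. So the corresponding rows of $P$, and of $P'$, have Frobenius norm at most $\lambda$. Set these rows to zero, which affects only the constants in (5). Let $u_0$ be the part of $u$ on $T_0$, and let $\beta=|u_0|$.

We construct $u_0'$, supported on $T_0$, such that
$$|u_0'|=\beta,\qquad|P^\top u_0-P'^\top u_0'|=O(\omega).\tag{7}$$
If $\beta\le\omega$, take $u_0'=u_0$.

Otherwise $|T_0|\ge4/\tau^2$. Take $\alpha$ from (4), applied to $P$, $u_0$ and $\omega$. Since $\lambda=\omega^3$, the first part of (5) gives
$$|P'\alpha|^2\le\beta^2(1+O(\omega)),\qquad|P'^\top P'\alpha-P^\top u_0|=O(\omega).$$
Shrink $P'\alpha$ by a factor $1-O(\omega)$ to get a vector $z$ with $|z|\le\beta$. Then $|P'^\top z-P^\top u_0|=O(\omega)$ and $\|z\|_\infty\le r|\alpha|\le\beta\tau/2$.

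It remains to restore the norm. A uniformly random $e\in\{\pm|T_0|^{-1/2}\}^{T_0}$ has $\mathbf E|P'^\top e|^2\le r^2$. Fix one with $|P'^\top e|\le r$, negating it if necessary so that $e\cdot z\ge0$. By continuity, some $s\in[0,\beta]$ has $|z+se|=\beta$. Then $u_0'=z+se$ satisfies (7), and both $u_0/\beta$ and $u_0'/\beta$ are $\tau$-regular.

Obtain $u'$ and $h'$ from $u$ and $h$ by replacing $u_0$ with $u_0'$. Either $h'=h$, or dividing by $\beta$ shows that $h,h'$ are $K$-twins with tail $T_0$. Also, $u'$ is $\eta$-regular.

For $x_H\in\{-1,1\}^H$ and $t\in[-M,M]$, the points $y=(x_H,\mathbf itu)$ and $y'=(x_H,\mathbf itu')$ lie in $B(R)$ and agree outside $T_0$. By (5) and (7), $|f(y)-f'(y')|=O_R(\omega)$, which is at most $\eta$ for small $\lambda$. Apply Lemma 7(b) to $f(x_H,\cdot)$ and $f'(x_H,\cdot)$, with $c=a\cdot x_H-\theta$. Averaging over $x_H$ gives $|\mathbf E[fh]-\mathbf E[f'h']|\le\delta$, which proves the theorem. □

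### 4.2 An Estimator for Symmetric Classes

We begin by defining the matrix $V$. A *probe* is a random restriction of $f$: choose a uniform subset $J\subseteq[n]$, and fix the variables outside $J$ uniformly at random. We regard the result as a function of all $n$ variables. Draw independent probes $f_1,\dots,f_d$, with Chow vectors $v_1,\dots,v_d$, and let
$$V=d^{-1/2}(v_1,\dots,v_d).$$
Then $\|V\|_F\le1$. The algorithm never computes $V$.

**Lemma 8.** *With probability at least $15/16$, the matrix $V$ satisfies (F1).*

*Proof.* For $z\in\mathbb C^n$, put $c_S(z)=\sum_{i\notin S}z_i\hat f(S\cup\{i\})$ and $E(z)=\sum_S2^{-|S|}|c_S(z)|^2$. The derivative of $f$ at $y$ in direction $z$ is $\sum_Sc_S(z)y_S$. By Cauchy–Schwarz, its magnitude is at most $e^{|y|^2}\sqrt{E(z)}$.

For the Chow vector $v$ of a probe, Parseval's identity over the fixed variables gives
$$\mathbf E|v\cdot z|^2=\mathbf E_J\sum_{S\cap J=\emptyset}\Big|\sum_{i\in J}z_i\hat f(S\cup\{i\})\Big|^2\ge\frac{E(z)}4.$$
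The inequality is Jensen's, applied for each $S$ conditionally on $S\cap J=\emptyset$.

Since $\mathbf E\|VV^\top-\mathbf E vv^\top\|_F^2\le1/d$, with probability $15/16$ this norm is at most $4\lambda^2$. In that case $\sqrt{E(z)}\le2|V^\top z|+4\lambda|z|$ for all $z$. Integrating along the segment from $y'$ to $y$ gives (F1). □

An *$m$-hash* is a random $m\times n$ matrix $A$ whose $i$th column is $s_ie_{b(i)}$. The signs $s_i$ and buckets $b(i)\in[m]$ are independent and uniform. Write $f^A(y)=f(A^\top y)$ for $y\in\{-1,1\}^m$. At other points, $f^A$ denotes the multilinear extension of this $m$-variable function.

**Lemma 9.** *Let $A$ be an $m$-hash and let $f$ be Boolean.*

*(a) For real $z,z'$, the variable $Az\cdot Az'$ has mean $z\cdot z'$ and variance at most $2|z|^2|z'|^2/m$.*

*(b) The Chow vectors $v$ of $f$ and $w$ of $f^A$ satisfy $\mathbf E|w-Av|^2\le3/m$.*

*(c) For each $R'$ and each fixed $z\in B(R')$, we have $\mathbf E|f^A(Az)-f(z)|=O_{R'}(m^{-1/2})$.*

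*Proof.* Part (a) follows by expanding in the signs $s_i$.

Let $\mathrm{odd}(S)$ be the set of buckets that receive an odd number of elements of $S$. For $x=A^\top y$ we have $x_S=s_Sy_{\mathrm{odd}(S)}$. Let $\bar y$ be the average of $m$ random signs. Then
$$\Pr[\mathrm{odd}(S)=\emptyset]=\mathbf E\bar y^{|S|}\le1/m\quad(|S|\ge1),$$
$$\Pr[|\mathrm{odd}(S)|=1]=m\,\mathbf E\bar y^{|S|+1}\le3/m\quad(|S|\ge2).$$
Singletons $S$ contribute exactly $Av$ to $w$. Orthogonality of the $s_S$ and the second bound now give (b).

For (c), let $D(x)=\prod_i(1+z_ix_i)$. Then $f(z)=\mathbf E_x[fD]$ and $\mathbf E|fD|^2\le e^{|z|^2}$. Apply the first bound to the Fourier expansion of $fD$. It shows that $\mathbf E_y[(fD)(A^\top y)]$ has mean squared deviation at most $e^{|z|^2}/m$ from $f(z)$.

On the other hand, with $x=A^\top y$,
$$f^A(Az)=\mathbf E_y\Big[f(x)\prod_b\Big(1+\sum_{i:b(i)=b}z_ix_i\Big)\Big].$$
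This product differs from $D(x)$ by the sum of $z_Sx_S$ over the sets $S$ with two elements in one bucket. The point $x$ is uniform and independent of the buckets. So the difference has second moment at most $\sum_S|z_S|^2\binom{|S|}2/m\le|z|^4e^{|z|^2}/m$. □

We recover the row counts from the function
$$\psi(\xi)=\sum_i\big(1-\cos(\xi\cdot V_i)\big),\qquad0\le\psi(\xi)\le|\xi|^2/2.$$
By Fourier inversion, $\varphi(v)=\int\check\varphi(\xi)\cos(\xi\cdot v)\,d\xi$ for a real Schwartz function $\check\varphi$. Since $\varphi(0)=0$,
$$N_{\varphi,\rho}(V)=-\int\check\varphi(\xi)\,\psi(\xi/\rho)\,d\xi.\tag{8}$$

To estimate $\psi$, draw an $m$-hash $A$ with $m\ge2$, and independent uniform points $y^{jk}\in\{-1,1\}^m$ for $j\in[d]$ and $k\in[m]$. Using $dm$ queries, form
$$X_{bj}=\frac1{m\sqrt d}\sum_{k=1}^mf_j^A(y^{jk})\,y^{jk}_b,\qquad Z(\xi)=\sum_{b=1}^m\cos(\xi\cdot X_b).$$
Put $U=\sqrt{(m\ln m)/6}$. Define $\tilde\psi(\xi)=0$ for $|\xi|>U$, and otherwise
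$$\tilde\psi(\xi)=-m\ln\max\{Z(\xi)/m,\ m^{-1/6}\}-\frac{|\xi|^2}{2d}.$$
The next lemma shows that this estimate is accurate up to frequency $U$, which exceeds $\sqrt m$ by a factor of order $\sqrt{\ln m}$. This is the source of the logarithmic saving.

**Lemma 10.** *For any fixed probes and every $\xi\in\mathbb R^d$,*
$$\mathbf E|\tilde\psi(\xi)-\psi(\xi)|=O\big(|\xi|^2m^{-1/3}+|\xi|^3/U\big).$$

*Proof.* For $|\xi|>U$ this follows from $\psi(\xi)\le|\xi|^2/2$. For $|\xi|\le U$, let
$$\Theta=\exp\Big(-\frac{\psi(\xi)}m-\frac{|\xi|^2}{2dm}\Big)\ge m^{-1/6}.$$
The logarithm is $m^{1/6}$-Lipschitz on $[m^{-1/6},\infty)$. So it suffices to show
$$\mathbf E|Z(\xi)-m\Theta|=O(|\xi|^2/\sqrt m).\tag{9}$$
Let $(w_{bj})_b$ be the Chow vector of $f_j^A$, and put $W=d^{-1/2}(w_{bj})$ and $\sigma_j=\xi_j/(m\sqrt d)$. We bound four errors.

*Sampling variance.* Condition on $A$. Fix $j,k$, and let $t_b$ be $\xi\cdot X_b$ with the contribution of $y=y^{jk}$ removed. Then
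$$Z=\cos\sigma_j\sum_b\cos t_b-f_j^A(y)\sin\sigma_j\sum_by_b\sin t_b.$$
The variance over $y$ is at most $\sigma_j^2\sum_bt_b^2$. Since $\mathbf E\|X\|_F^2\le2$, we have $\mathbf E\sum_bt_b^2=O(|\xi|^2)$. Efron–Stein gives $\mathrm{Var}(Z\mid A)=O(|\xi|^4/m)$.

*Sampling bias.* We have
$$\mathbf E[e^{\mathbf i\xi\cdot X_b}\mid A]=\prod_j(\cos\sigma_j+\mathbf iw_{bj}\sin\sigma_j)^m.$$
Each base differs from $\exp(\mathbf i\sigma_jw_{bj}-\sigma_j^2/2)$ by $O(\sigma_j^2w_{bj}^2+\sigma_j^4)$, and both have modulus at most $1$. Telescope the products and sum over $b$, using $\sum_bw_{bj}^2\le1$. This gives
$$\mathbf E[Z\mid A]=e^{-|\xi|^2/(2dm)}\sum_b\cos(\xi\cdot W_b)+O\big(|\xi|^2/m+|\xi|^4/m^2\big).$$
The error is $O(|\xi|^2/\sqrt m)$ because $|\xi|\le U$.

*Replacing $W$ by $AV$.* Put $z=V\xi$ and $Y=\sum_b\cos((Az)_b)$. From $|\cos s-\cos t|\le(|s|+|t|)|s-t|$ we get
$$\Big|\sum_b\cos(\xi\cdot W_b)-Y\Big|\le(|W\xi|+|Az|)\,|(W-AV)\xi|.$$
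By Lemma 9(a,b) and Cauchy–Schwarz, the expectation is $O(|\xi|^2/\sqrt m)$.

*Hashing error.* Since the columns of $A$ are independent,
$$\mathbf EY=m\prod_i\Big(1-\frac{1-\cos z_i}m\Big)=me^{-\psi(\xi)/m}+O(|\xi|^2/m).$$
For the variance, fix all columns except the $i$th, and let $t$ be the sum already in the bucket that $i$ joins. Adding $i$ changes $Y$ by $\cos(t\pm z_i)-\cos t$. This is within $|tz_i|$ of the constant $\cos z_i-1$, and $\mathbf Et^2\le|z|^2/m$. Efron–Stein gives $\mathrm{Var}\,Y\le|z|^4/m\le|\xi|^4/m$.

Together these four estimates prove (9). □

We can now state the algorithm. The constants $m_0$ and $C_1$ are sufficiently large in terms of $R$ and $\lambda$.

> **Symmetric-Distance** (inputs: $\mathcal C$, $\epsilon$, $\delta$, and query access to $f$)
>
> 1. Take $R,\lambda,r$ from Theorem 6, applied with $K_{\mathcal C}(\epsilon)+1$ in place of $K$.
> 2. Draw probes $f_1,\dots,f_d$.
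> 3. Draw an $m_0$-hash $A_0$. Query $f^{A_0},f_1^{A_0},\dots,f_d^{A_0}$ on all inputs. Let the columns of $W_0$ be the Chow vectors of the $f_j^{A_0}$, divided by $\sqrt d$. Set $\Gamma=W_0^\top W_0$ and $\Lambda(\alpha)=f^{A_0}(W_0\alpha)$.
> 4. Compute $\tilde\psi$ with $m=\lceil C_1r^{-2}/\ln(1/r)\rceil$. Define $\tilde N_{\varphi,\rho}$ by (8), with $\tilde\psi$ in place of $\psi$.
> 5. Output the smallest interval that contains $\mathrm{dist}(f',\mathcal C)$ for every $n$-variable Boolean function $f'$ fitting this sketch. If there is no such function, output $\{0\}$.

**Proof of Theorem 5.** We may assume $\delta<1$. The queries are nonadaptive, and their number is
$$(d+1)2^{m_0}+dm=O_{R,\lambda}\big(r^{-2}/\ln(1/r)\big)=O_\delta(K/\ln K).$$

We claim that for any $R,\lambda,r$, the function $f$ fits the sketch from Steps 2–4 with probability at least $2/3$. By Lemma 8, (F1) fails with probability at most $1/16$. Now fix the probes.

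For (F2), both $\alpha\mapsto f(V\alpha)$ and $\Lambda$ are $O_{R,\lambda}(1)$-Lipschitz on $|\alpha|\le R/\lambda$. So it is enough to have error $\lambda/2$ on a fixed net of size $O_{R,\lambda}(1)$. By Lemma 9 and Markov's inequality, with probability $9/10$ the quantities
$$\|W_0-A_0V\|_F,\qquad\|(A_0V)^\top A_0V-V^\top V\|,\qquad\max_{\alpha\in\text{net}}|f^{A_0}(A_0V\alpha)-f(V\alpha)|$$
are all $O_{R,\lambda}(m_0^{-1/2})$. By the Lipschitz bound for $f^{A_0}$, this implies (F2) when $m_0$ is large.

For (F3), equation (8) and Lemma 10 give
$$\mathbf E\sum_{\varphi,\rho}\rho^2|N_{\varphi,\rho}(V)-\tilde N_{\varphi,\rho}|=O_\lambda\Big(\sum_\rho\Big(m^{-1/3}+\frac1{U\rho}\Big)\Big)=O_\lambda\Big(m^{-1/3}\ln\frac1r+\frac1{Ur}\Big).$$
We have $m\ge C_1/r$ and $U^2r^2\ge C_1/6$. So this expectation is at most $\lambda^2/10$ for large $C_1$, uniformly in $r$. Thus (F3) fails with probability at most $1/10$, and the claim follows.

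Whenever $f$ fits, the output contains $\mathrm{dist}(f,\mathcal C)$. To bound its length, let $f'$ and $f''$ both fit, and let $h\in\mathcal C$ be nearest to $f'$. Theorem 6 gives $h'$ with $\mathrm{dist}(f'',h')\le\mathrm{dist}(f',\mathcal C)+\delta$. By symmetry of $\mathcal C$ and the definition of resolution, $h'$ is $\epsilon$-close to $\mathcal C$. Hence $\mathrm{dist}(f'',\mathcal C)\le\mathrm{dist}(f',\mathcal C)+\epsilon+\delta$. □

## 5 Consequences

### 5.1 The Characterization

An algorithm that outputs an interval of length at most $\epsilon_2-\epsilon_1$ gives an $(\epsilon_1,\epsilon_2)$-tester: accept when the left endpoint is at most $\epsilon_1$. The lower bound in (2) therefore follows from Theorem 3, with parameters $\epsilon+\delta$ and $\delta/2$. The upper bound is Theorem 5, with parameters $\epsilon-\delta$ and $\delta$.

**Theorem 7.** *For a sequence $(\mathcal C_n)$ of symmetric classes of halfspaces, the following are equivalent.*

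*(a) For every $\epsilon>0$, $\mathcal C_n$ has a $(0,\epsilon)$-tester whose query complexity is bounded in $n$.*

*(b) For every $\epsilon>0$, $K_{\mathcal C_n}(\epsilon)$ is bounded in $n$.*

*(c) For every $\epsilon>0$, $Q_{\mathcal C_n}(\epsilon)$ is bounded in $n$.*

*Proof.* Theorem 4 shows that (a) implies (b), and (2) shows that (b) implies (c). The reduction above shows that (c) implies (a). □

### 5.2 Bounded Weights and Sparse Halfspaces

**Theorem 8.** *Fix $0<\epsilon_1<\epsilon_2<1/2$.*

*(a) Fix $B\ge1$. Let $\mathcal C_n$ be a symmetric class of halfspaces containing $\mathrm{Maj}_n$, each member of which has a representation whose nonzero weights have magnitudes in $[1,B]$. Then $(\epsilon_1,\epsilon_2)$-testing $\mathcal C_n$ takes $\Theta(n/\log n)$ queries.*

*(b) If $n/k$ exceeds a sufficiently large constant, then $(\epsilon_1,\epsilon_2)$-testing the class of halfspaces that depend on at most $k$ variables takes $\Theta(k/\log k)$ queries.*

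Part (a) includes ±1-weight halfspaces and, after rescaling, weights from any fixed finite set closed under negation with a nonzero element.

*Proof.* By Theorems 3 and 5, it suffices to show that for each fixed $\epsilon\in(0,1/2)$, the resolution is $\Theta(n)$ in (a) and $\Theta(k)$ in (b).

(a) The resolution is at most $n$. For the lower bound, fix a large integer $J$. Take disjoint blocks of sizes $n_j=4^j\lfloor n/4^{J+1}\rfloor$ for $j\in[J]$. Let $u'$ equal $(Jn_j)^{-1/2}$ on block $j$ and zero elsewhere. Then $h'=\mathrm{sgn}(u'\cdot x)$ is a $(Jn_1)$-twin of $\mathrm{Maj}_n$, and $Jn_1=\Omega_J(n)$.

Let $g\in\mathcal C_n$ be nearest to $h'$, and suppose that its representation has $s$ nonzero weights. Along any subsequence on which $s$ is bounded, Theorem 1 gives $\mathbf E[gh']\to0$. Suppose instead that $s\to\infty$. The normalized weight vector $w$ of $g$ is $(B/\sqrt s)$-regular, and
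$$|w\cdot u'|\le\frac B{\sqrt J}\sum_j\min\Big\{\sqrt{s/n_j},\sqrt{n_j/s}\Big\}\le\frac{4B}{\sqrt J}.$$
By the central limit theorem, along a further subsequence $(w\cdot x,u'\cdot x)$ converges to a pair $(G,G')$ of standard Gaussians with correlation $\varrho$, where $|\varrho|\le4B/\sqrt J$. Whatever the thresholds are,
$$\limsup|\mathbf E[gh']|\le\mathbf E\big|\mathbf E[\mathrm{sgn}\,G'\mid G]\big|=\tfrac2\pi\arcsin|\varrho|\le|\varrho|.$$
Thus $\mathrm{dist}(h',\mathcal C_n)\ge1/2-2B/\sqrt J-o(1)$, which exceeds $\epsilon$ for large $J$ and $n$.

(b) The function $\mathrm{Maj}_n$ is a $k$-twin of the majority of $k$ variables. By Lemma 1, deleting any $k$ variables from its sum changes it on an $O((k/n)^{1/3})$ fraction of inputs. So its distance from every function of $k$ variables is at least $1/2-O((k/n)^{1/3})$. The resolution is therefore at least $k$.

Conversely, let $h,h'$ be $K$-twins as in (1), where $h$ depends on at most $k$ variables. Rerandomizing $x_T$ has the same effect on $h$ as rerandomizing only the relevant variables in $T$. Let $p=\Pr[h=1\mid x_H]$ and $p'=\Pr[h'=1\mid x_H]$. Lemma 1, with $v=2k/K$, gives
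$$\mathbf E\min(p,1-p)\le\mathbf E[2p(1-p)]=O((k/K)^{1/3}).$$
By Theorem 1, $|p-p'|\le2K^{-1/2}$. Hence
$$\mathrm{dist}(h,h')\le\mathbf E\big[2\min(p,1-p)+|p-p'|\big]=O((k/K)^{1/3}),$$
and the resolution is $O(k/\epsilon^3)$. □

### 5.3 Functions of Several Halfspaces

At its finest scale, a single sketch serves every symmetric class of functions of boundedly many halfspaces.

**Theorem 9.** *With $O_{k,\delta}(n/\log n)$ nonadaptive queries to any Boolean $f$, one can output a Boolean function $f'$ such that, with probability $2/3$, the following holds. After one signed permutation of the variables of $f'$, we have $|\mathrm{dist}(f,g)-\mathrm{dist}(f',g)|\le\delta$ for every Boolean function $g$ of $k$ halfspaces.*

*Proof.* Run Steps 2–4 with $r=\lambda/\sqrt n$, and output any $f'$ that fits. If $f$ also fits, then Lemma 5 applies with $\|P\|_F,\|P'\|_F\le\lambda$. So after its signed permutation, $|f-f'|=O_R(\lambda)$ throughout $B(R)$.

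Call a function $b\,\mathbf 1[x_H=a]\,e^{\mathbf iz\cdot x}$ an *atom* if $z$ is real and $|b|,|H|,|z|=O_{k,\delta}(1)$. By Lemmas 6 and 7(a), every halfspace is within $\delta/(2k)$ in $L^1$ of a $[-1,1]$-valued sum of $O_{k,\delta}(1)$ atoms. Substitute these sums into the multilinear extension of the outer function of $g$, which is $1$-Lipschitz in each argument on $[-1,1]^k$. This shows that $g$ is within $\delta/2$ in $L^1$ of a sum of $O_{k,\delta}(1)$ atoms.

By splitting atoms, we may assume that $H$ contains every $i$ with $|z_i|>1$. By (6), the correlation of $f-f'$ with such an atom has magnitude at most $|b|$ times the magnitude of $f-f'$ at the point $(a,\mathbf i\tan z_{[n]\setminus H})$. Choose $R=O_{k,\delta}(1)$ so that all these points lie in $B(R)$, and then choose $\lambda$ small enough. □

## 6 Conclusion

The resolution of a symmetric class of halfspaces determines the cost of estimating distance to it, and decides whether it has a constant-query ordinary tester. Up to constant factors, ±1-weight halfspaces are as hard to test tolerantly as any such class.

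Several questions remain open. One is whether the constant $C_\delta$ in (2) can be made polynomial in $1/\delta$. Another is how the complexity for ±1-weight halfspaces falls from $n/\log n$ to $\mathrm{polylog}(n)$ when $\epsilon_1$ tends to zero with $n$. A third is to find a parameter that gives tight bounds for each symmetric class of functions of several halfspaces.
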